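\documentclass[a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\RGS}{\mathrm{RGS}}
\newcommand{\Comp}{\mathrm{Complete}}
\newcommand{\RC}[2]{$#1$-\textsc{Relaxed}-$(#2)$-\textsc{HRRC}}
\newcommand{\RD}[2]{$#1$-\textsc{Relaxed}-$(#2)$-\textsc{HRRCDR}}

\title{Exact Thresholds for Raising Regional Caps\\ in the Hospitals/Residents Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of the Hospitals/Residents problem with regional caps may have no strongly stable matching.
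Hamada and Miyazaki classified the complexity of deciding existence when residents' lists have length at most $\alpha$, hospitals' lists have length at most $\beta$, and regions have size at most $\gamma$.
We determine exactly how far the caps must be raised for this hardness to disappear.
Fix $\alpha,\beta,\gamma\ge2$ and let $K=(\beta-1)\gamma-1$.
Raising each cap by at most $K$ always suffices for a strongly stable matching to exist, the new caps and the matching can be found in polynomial time, and $K$ is best possible.
If regions may overlap, achieving $K-1$ is NP-hard even on instances promised to need no raise at all.
If regions are disjoint, then under the same promise, and unless $\mathrm{P}=\mathrm{NP}$, the least raise achievable in polynomial time is $K$ when $\alpha\ge3$ and $\beta\le\gamma+1$, and is $K-1$ otherwise.
The classification of Hamada and Miyazaki for these parameters is the case of raise zero.
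For $\alpha\ge3$ we also find the exact thresholds when caps may only be lowered, and when they may move in both directions.
\end{abstract}

\section{Introduction}

In the \emph{Hospitals/Residents problem} (HR), residents and hospitals rank each other and every hospital has a capacity.
The goal is a \emph{stable} matching, in which no resident and hospital would both gain by being matched together.
One always exists and can be computed efficiently \cite{GS62}.
\emph{HR with Regional Caps} (HRRC) adds upper bounds on the total number of residents in certain sets of hospitals, called \emph{regions}.
Such caps are used in the Japanese residency match to keep doctors from concentrating in cities.

Kamada and Kojima \cite{KK15} introduced \emph{strong stability} for HRRC.
It tolerates a blocking pair only if the hospital prefers all of its current residents to the applicant and the applicant's transfer would break a cap.
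A strongly stable matching need not exist \cite{KK15}, and deciding whether one does is NP-complete \cite{ABB20}.
Hamada and Miyazaki \cite{HM21} located the boundary of this hardness in terms of three upper bounds: $\alpha$ on the length of a resident's list, $\beta$ on the length of a hospital's list, and $\gamma$ on the size of a region.
If one of them is $1$, a strongly stable matching always exists.
If all are at least $2$, the problem is NP-complete, with a single exception: it is in P for $\alpha=\beta=\gamma=2$ and disjoint regions.

These results treat the caps as exact.
A cap, however, is chosen by a policy maker, who may well accept a few extra residents in exchange for strong stability.
Raising every cap by $\beta\gamma$ makes the caps irrelevant and the problem easy.
So each hard case of \cite{HM21} becomes tractable at some raise between $1$ and $\beta\gamma$, and it is natural to ask where.

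\subsection{Our Contributions}

Call a matching \emph{$k$-relaxed} if it is strongly stable after each cap is raised by some amount between $0$ and $k$.
The problem \RC{k}{\alpha,\beta,\gamma} asks us either to find a $k$-relaxed matching or to report correctly that the original instance has no strongly stable matching.
We write HRRCDR in place of HRRC when regions are disjoint, and $\infty$ for an unbounded parameter.
Unless stated otherwise, $\beta,\gamma\ge2$ are fixed integers, and
\[
 K:=(\beta-1)\gamma-1 .
\]
When regions may intersect, we prove the following.
\begin{itemize}
\item A $K$-relaxed matching always exists and can be found in polynomial time, even for $\alpha=\infty$. (Theorem~\ref{thm:upper})
\item Some instance with $\alpha=2$ and one region has no $(K-1)$-relaxed matching. (Theorem~\ref{thm:example})
\item \RC{(K-1)}{2,\beta,\gamma} is NP-hard. (Theorem~\ref{thm:overlap})
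\end{itemize}
When regions are disjoint, one unit can sometimes be saved, but never two.
\begin{itemize}
\item \RD{(K-1)}{2,\beta,\gamma} is solvable in polynomial time. (Theorem~\ref{thm:short})
\item \RD{(K-1)}{\infty,\beta,\gamma} is solvable in polynomial time if $\beta\ge\gamma+2$. (Theorem~\ref{thm:long})
\item \RD{(K-2)}{2,\beta,\gamma} is NP-hard if $K\ge2$. (Theorem~\ref{thm:disjoint})
\item \RD{(K-1)}{3,\beta,\gamma} is NP-hard if $\beta\le\gamma+1$. (Theorem~\ref{thm:window})
\end{itemize}
Thus, for $2\le\alpha\le\infty$, the problem is solvable in polynomial time when $k$ is at least the following threshold, and is NP-hard for every smaller $k\ge0$.
\begin{center}
\begin{tabular}{l|ccc}
 & $\alpha=2$ & $\alpha\ge3$, $\beta\le\gamma+1$ & $\alpha\ge3$, $\beta\ge\gamma+2$\\ \hline
HRRC & $K$ & $K$ & $K$\\
HRRCDR & $K-1$ & $K$ & $K-1$
\end{tabular}
\end{center}
The threshold is zero only for $(2,2,2)$-HRRCDR.
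Hence setting $k=0$ recovers the four NP-completeness theorems of \cite{HM21} together with its exceptional tractable case.

There are two further consequences.
If $\beta$ or $\gamma$ is unbounded, then for every fixed $\varepsilon>0$ hardness persists for a raise of $(1-\varepsilon)n$, where $n$ is the number of residents (Corollary~\ref{cor:unbounded}).
For $\alpha\ge3$, the threshold is $K$ if caps may only be lowered, and $\lceil K/2\rceil$ if they may move in both directions (Corollary~\ref{cor:lower}).
We do not determine these last two thresholds for $\alpha=2$.

\subsection{Related Work}

The closest results are the hardness theorems for exact caps in \cite{ABB20,HM21}.
We know of no earlier bounds on the change of caps needed for strong stability.
Another response to non-existence is to keep the caps and weaken the solution concept.
This leads to weak stability \cite{KK17}, cutoff stability \cite{ABB21}, and quantitative relaxations of fairness and non-wastefulness \cite{WSKY26}.

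Changing the constraints has been studied in other models.
Nguyen and Vohra \cite{NV18} showed that changing each hospital's capacity by at most two restores stability in markets with couples.
Cs\'aji \cite{Csa26} proved that finding such an outcome is PPAD-hard.
In the common-quota model of Bir\'o et al.\ \cite{BFIM10}, where each region has its own ranking of residents, Cs\'aji \cite{Csa25} showed that changing individual and common quotas by at most $2\ell-1$ suffices if every hospital lies in at most $\ell$ quota sets.
Our lower bounds show that no bound in terms of $\ell$ alone holds for the change of regional caps under strong stability.
Ranjan et al.\ \cite{RNN24} study capacity changes for strong stability with ties, a different notion with the same name.

We use several earlier ideas.
Letting a hospital admit its best remaining applicant, one at a time, is the method behind the existence results of \cite{KK17,ABB21}.
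We let this process run past the caps and bound its overshoot.
Our ring generalizes the two-resident example of \cite{KK15}.
Our OR gates, and the way a ring is attached to a formula, are adapted from the clause and terminal gadgets of \cite{HM21}.
Theorem~\ref{thm:window} relies on a theorem of Brandts, Wrochna and \v{Z}ivn\'y \cite{BWZ21}, which extends the hardness of $(2+\varepsilon)$-SAT \cite{AGH17} to larger domains.

\section{Preliminaries}

\subsection{Definitions for Strong Stability and Relaxed Caps}

An HRRC-instance is a tuple $I=(R,H,\succ,q,\E,c)$.
Each resident in $R$ has a strict preference list of some hospitals in $H$, and each hospital has a strict list of exactly those residents who list it.
Such a resident and hospital form an \emph{acceptable pair}.
The first resident on the list of $h$ is $\tp(h)$.
Hospital $h$ has capacity $q(h)$, and each region $E\in\E$, a nonempty subset of $H$, has cap $c(E)$.
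Capacities and caps are always nonnegative integers.
We display lists in decreasing order of preference and write $h[q]$ for a hospital of capacity $q$.
In an $(\alpha,\beta,\gamma)$-instance, residents' lists, hospitals' lists and regions have sizes at most $\alpha$, $\beta$ and $\gamma$, respectively.

A \emph{matching} $M$ is a set of acceptable pairs that contains each resident at most once and each hospital $h$ at most $q(h)$ times.
We write $M(r)$ for the hospital of $r$, and $M(h)$ and $M(E)$ for the sets of residents \emph{held} by $h$ and by the hospitals of $E$.
A hospital is \emph{undersubscribed} if $|M(h)|<q(h)$ and \emph{full} otherwise.
A region is \emph{deficient} if $|M(E)|<c(E)$.
The matching is \emph{feasible} if $|M(E)|\le c(E)$ for all $E\in\E$.
Resident $r$ \emph{wants} $h$ if she lists $h$ and either is unassigned or prefers $h$ to $M(r)$.

\begin{definition}[\cite{KK15,HM21}]
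A pair $(r,h)$ is a \emph{blocking pair} (BP) if $r$ wants $h$, and $h$ is undersubscribed or prefers $r$ to a member of $M(h)$.
A BP $(r,h)$ is \emph{strong} if $h$ prefers $r$ to a member of $M(h)$, or if all regional caps are respected after $r$ is reassigned to $h$.
A feasible matching with no strong BP is \emph{strongly stable}.
\end{definition}

\begin{definition}
A matching is \emph{$k$-relaxed} if it is strongly stable for some caps $c'$ with $c(E)\le c'(E)\le c(E)+k$ for all $E\in\E$.
In \RC{k}{\alpha,\beta,\gamma}, we are given an $(\alpha,\beta,\gamma)$-instance and must output a $k$-relaxed matching or $\bot$.
The output $\bot$ is allowed only if the instance has no strongly stable matching.
\end{definition}

When we call this problem NP-hard, we mean that it is NP-hard to distinguish instances that have a strongly stable matching from instances that have no $k$-relaxed matching.
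Hardness for $k$ implies hardness for all smaller $k\ge0$.

It is convenient to eliminate $c'$ from the definition.
A matching $M$ is \emph{envy-free} if, whenever $r$ wants $h$, hospital $h$ prefers every member of $M(h)$ to $r$.
In an envy-free matching, $(r,h)$ is a BP exactly when $r$ wants $h$ and $h$ is undersubscribed.

\begin{definition}
A region $E$ \emph{shields} a BP $(r,h)$ if $h\in E$, $r\notin M(E)$, and $E$ is not deficient.
A matching, feasible or not, is \emph{settled} if it is envy-free and each of its BPs is shielded by some region.
\end{definition}

\begin{lemma}\label{lem:settled}
A matching $M$ is $k$-relaxed if and only if it is settled and $|M(E)|\le c(E)+k$ for all $E\in\E$.
In particular, $M$ is strongly stable if and only if it is settled and feasible.
\end{lemma}
\begin{proof}
Let $M$ be feasible for caps $c'$.
Reassigning $r$ to $h$ breaks a cap exactly when some region $E\ni h$ has $r\notin M(E)$ and $|M(E)|=c'(E)$.
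Thus $M$ is strongly stable for $c'$ if and only if it is envy-free and every BP has such a region.
If $c'\ge c$, that region shields the BP, which proves the ``only if'' direction.
For the converse, take $c'(E)=\max\{c(E),|M(E)|\}$.
\end{proof}

\subsection{SAT and a Promise Variant}

\textsc{3-SAT} is NP-complete \cite{Coo71}.
By eliminating pure literals, we may assume that each variable occurs both positively and negatively.

We also use formulas over a larger domain.
In a \emph{$\gamma$-formula}, variables take values in $\{1,\dots,\gamma+1\}$ and a literal has the form ``$x\ne i$''.
Each clause is a disjunction of exactly $\gamma$ literals.
Literals may be repeated and are counted with multiplicity.

\begin{proposition}[Brandts, Wrochna and \v{Z}ivn\'y \cite{BWZ21}]\label{prop:setsat}
For every fixed $\gamma\ge2$, it is NP-hard to distinguish $\gamma$-formulas for which some assignment falsifies at most one literal in each clause from $\gamma$-formulas that are unsatisfiable.
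\end{proposition}

Indeed, Theorem~1.2 of \cite{BWZ21} shows that the decision version of $(1,g,k)$-SetSAT with set size $s$ and domain size $s+1$ is NP-hard when $g/k<s/(s+1)$.
The proposition is the case $s=k=\gamma$ and $g=\gamma-1$.

\section{HRRC with Intersecting Regions}

In this section regions are arbitrary.
We show that a raise of $K$ always suffices, that it can be necessary, and that it is NP-hard to do better even when no raise is necessary.

\subsection{Polynomial-time Algorithm for Raise $K$}

Let $M$ be envy-free, and let $h$ be an undersubscribed hospital that some resident wants.
In a \emph{move} of $h$, the resident whom $h$ ranks highest among those who want it is reassigned to $h$.
We say that $h$ \emph{admits} her.
For a region $E\ni h$, the move is a \emph{gain} for $E$ if she was not in $M(E)$.
The move is \emph{legal} if every region containing $h$ is deficient or holds a resident who wants $h$.

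\begin{lemma}\label{lem:moves}
Every sequence of legal moves from an envy-free matching $M_0$ has the following properties.
\begin{enumerate}
\item[(a)] The matching stays envy-free, and a resident who does not want $h$ never wants it later.
\item[(b)] Each hospital $h$ admits residents in strictly decreasing order of preference, and ranks all of them below all of $M_0(h)$.
\item[(c)] If $h$ admits $\tp(h)$, then at all earlier times $h$ was empty and was wanted by $\tp(h)$.
\item[(d)] A gain for $E$ made while $E$ is not deficient admits one of the first $\beta-1$ residents on the hospital's list.
\item[(e)] If $c(E)=0$ and $M_0(E)=\emptyset$, then $E$ stays empty.
\end{enumerate}
\end{lemma}
\begin{proof}
No resident becomes worse off in a move.
A resident who wants $h$ after a move of $h$ therefore wanted it before, so she is ranked below its old members and below the admitted resident.
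Other hospitals receive nobody.
This proves (a) and (b), and (c) follows from (a).
In (d), legality gives a resident of $M(E)$ who wants the hospital.
The admitted resident is not in $M(E)$, so she is ranked strictly higher and is not last on the list.
In (e), no hospital of $E$ ever has a legal move.
\end{proof}

\begin{algorithm}[ht]
\caption{$\Comp(M_0)$.}\label{alg:complete}
\begin{algorithmic}[1]
\item[\textbf{Input:}] An HRRC-instance and an envy-free matching $M_0$.
\item[\textbf{Output:}] A settled matching.
\STATE $M:=M_0$.
\WHILE{some resident $r$ belongs to an unshielded BP}
\STATE Let $h$ be the best hospital for $r$ such that $(r,h)$ is an unshielded BP.
\STATE Update $M$ by a move of $h$. (The admitted resident need not be $r$.)
\ENDWHILE
\RETURN $M$.
\end{algorithmic}
\end{algorithm}

Every move of Algorithm~\ref{alg:complete} is legal, because a region that contains $h$ and does not shield $(r,h)$ is deficient or holds $r$.
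By Lemma~\ref{lem:moves}(b), there is at most one move per acceptable pair.
So the algorithm runs in polynomial time and returns a settled matching.
The next lemma bounds the overshoot.
Its equality case will be needed in Section~\ref{sec:disjoint}.

\begin{lemma}\label{lem:count}
In an $(\infty,\beta,\gamma)$-instance, suppose that legal moves lead from an envy-free matching to $M$, and that region $E$ is deficient at some time.
Then $|M(E)|\le c(E)+K$.
If equality holds, then $|E|=\gamma$, and the last move $t$ made while $E$ is deficient satisfies the following.
\begin{enumerate}
\item[(i)] Move $t$ is made by some $h\in E$, and every other $h'\in E$ admits $\tp(h')$ after move $t$.
\item[(ii)] Either move $t$ admits $\tp(h)$, or $\beta=2$ and it admits the second resident on the list of $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $E$ is deficient in $M$, the inequality is strict.
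Otherwise move $t$ exists, it is a gain for $E$ by some $h\in E$, and $E$ holds $c(E)-1$ residents just before it.

Count the gains for $E$ from move $t$ on, including move $t$.
By Lemma~\ref{lem:moves}(b) and (d), the gains of a hospital other than $h$ use distinct positions among the first $\beta-1$ of its list.
The same is true of $h$, unless move $t$ uses position $\beta$.
In that case $h$ never moves again and has just $1\le\beta-1$ gain.
Hence
\[
 |M(E)|\le c(E)-1+(\beta-1)|E|\le c(E)+K .
\]
Equality requires $|E|=\gamma$ and exactly $\beta-1$ gains by each hospital.
The first counted gain of each hospital then uses position $1$, except when move $t$ uses position $\beta$ and $\beta-1=1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every $(\infty,\beta,\gamma)$-HRRC-instance has a $K$-relaxed matching in which all regions of cap $0$ are empty.
Such a matching can be found in polynomial time.
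\end{theorem}
\begin{proof}
Let $M=\Comp(\emptyset)$.
Regions of cap $0$ stay empty by Lemma~\ref{lem:moves}(e).
Every other region $E$ is deficient at the start, so $|M(E)|\le c(E)+K$ by Lemma~\ref{lem:count}.
Now apply Lemma~\ref{lem:settled}.
\end{proof}

\subsection{A Tight Example}

A \emph{ring} of length $\ell\ge2$ with capacities $q_1,\dots,q_\ell\ge1$ has the following lists, with indices taken modulo $\ell$:
\[
 r_i:\ h_i\ \ h_{i+1}
 \qquad\qquad
 h_i[q_i]:\ r_{i-1}\ \ F_i\ \ r_i
 \qquad\qquad (1\le i\le\ell).
\]
Here $F_i$ is a sequence of $q_i-1$ further residents who list only $h_i$.
The \emph{weight} of the ring is its number of residents, $q_1+\dots+q_\ell$.
The ring with $\ell=2$ and $q_1=q_2=1$, placed in a region of cap $1$, is the example of \cite{KK15}, called $G_2$ in \cite{HM21}.
The \emph{standard ring} has length $\gamma$ and all capacities equal to $\beta-1$.
Its hospitals have lists of length $\beta$, and its weight is $K+1$.

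\begin{lemma}\label{lem:ring}
Let an instance contain a ring of weight $N$, whose lists may also include agents outside the ring.
Let $E$ be a region with $c(E)\ge1$ that contains all ring hospitals.
Let $M$ be a settled matching such that
\begin{enumerate}
\item[(i)] ring residents are assigned only to ring hospitals, and $M(E)$ contains only ring residents;
\item[(ii)] no region other than $E$ shields a BP that involves a ring hospital.
\end{enumerate}
Then $|M(E)|=N$.
\end{lemma}
\begin{proof}
If $M(E)=\emptyset$, then $(r_1,h_1)$ is an unshielded BP.
So some ring hospital, say $h_{i+1}$, is nonempty.
It ranks $r_i$ first among the ring residents, so by envy-freeness $r_i$ is assigned to $h_i$ or to $h_{i+1}$.

If $r_i$ is at $h_i$, envy-freeness puts all of $F_i$ at $h_i$.
If $r_i$ is at $h_{i+1}$, she wants $h_i$, and no region can shield $(r_i,h_i)$ because $r_i\in M(E)$.
Hence $h_i$ is full, so it holds $r_{i-1}$ and all of $F_i$.
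In both cases $h_i$ is nonempty and $M(E)$ contains $r_i$ and $F_i$.
Repeating the argument around the ring proves the lemma.
\end{proof}

\begin{theorem}\label{thm:example}
There is a $(2,\beta,\gamma)$-instance with a single region that has no $(K-1)$-relaxed matching.
\end{theorem}
\begin{proof}
Let the hospitals of a standard ring form a region $E$ of cap $1$.
By Lemma~\ref{lem:ring}, every settled matching has $|M(E)|=K+1=c(E)+K$.
\end{proof}

\subsection{NP-hardness for Raise $K-1$}

We first encode a formula in a way that survives any raise of the caps.
The soundness of the encoding uses only the fact that a shielding region holds \emph{at least} as many residents as its cap.

\begin{lemma}\label{lem:switch}
From a \textsc{3-SAT} formula $\varphi$, we can construct in polynomial time a $(2,2,2)$-HRRCDR-instance $J$, with a resident $z$ who lists only one hospital, such that:
\begin{enumerate}
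\item[(a)] if $\varphi$ is satisfiable, then $z$ is unassigned in some strongly stable matching of $J$;
\item[(b)] if $\varphi$ is unsatisfiable, then $z$ is assigned in every settled matching of $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with a standard rewriting that removes repeated variables (cf.\ \cite{HS90}).
For each occurrence $o$ of a literal in $\varphi$, introduce two Boolean inputs $u_o$ and $u'_o$, called \emph{partners}.
Let $P_x$ and $N_x$ be the sets of positive and negative occurrences of variable $x$, and put
\[
 \Phi=\bigwedge_{\text{clauses }C}\Bigl(\bigvee_{o\in C}u_o\Bigr)\ \wedge\
 \bigwedge_{\text{variables }x}\Bigl(\bigwedge_{o\in P_x}u'_o\ \vee\bigwedge_{o\in N_x}u'_o\Bigr).
\]
Each input appears exactly once in $\Phi$.
Given a satisfying assignment of $\varphi$, let $u_o$ take the value of the literal at $o$, and let $u'_o$ take the opposite value.
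This satisfies $\Phi$ with exactly one true input in each pair of partners.

Conversely, suppose that $\Phi$ is satisfied and no two partners are both true.
Set $x$ to true if and only if $u'_o$ is true for all $o\in N_x$.
Each clause has an occurrence $o$ with $u_o$ true, and hence with $u'_o$ false.
If $o\in N_x$, then $x$ is false.
If $o\in P_x$, the conjunction over $P_x$ fails, so the conjunction over $N_x$ holds and $x$ is true.
Thus $\varphi$ is satisfied.

We now construct $J$.
Write $\Phi$ as a binary tree of AND and OR gates.
Let $\theta_g=2$ for an AND gate $g$ and $\theta_g=1$ for an OR gate.
Create the following agents for each node $v$ with parent $p(v)$, and for each gate $g$ with children $v_1,v_2$:
\[
 s_v:\ y_v\ \ a_{p(v)}
 \qquad\qquad
 y_v[1]:\ s_v
 \qquad\qquad
 a_g[\theta_g]:\ s_{v_1}\ \ s_{v_2}.
\]
The resident of the root has no second choice, and she is $z$.
Each gate $g$ gives a region $\{a_g,y_g\}$ of cap $\theta_g$.
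Each pair of partners $u,u'$ gives a region $\{y_u,y_{u'}\}$ of cap $1$.

For (a), take values that satisfy $\Phi$ with exactly one true input in each pair, and evaluate all gates.
Assign $s_v$ to $y_v$ for each false node $v$.
Give each $a_g$ the residents of its true children, in list order, up to its capacity.
The region of a pair holds one resident, the region of a true gate $g$ holds $\theta_g$, and the region of a false gate $g$ holds at most $(\theta_g-1)+1$.
So the matching is feasible.
If some resident wants $a_g$, then $a_g$ is full of residents it prefers to her.
If $s_v$ wants $y_v$, then $v$ is true, $y_v$ is empty, and the region of $y_v$ shields the pair.
Hence the matching is strongly stable.
The root is true, so $z$ is unassigned.

For (b), take a settled matching, and call a node $v$ \emph{on} if $s_v$ is not at $y_v$.
In that case $y_v$ is empty and $(s_v,y_v)$ is a BP, so the region of $y_v$ is not deficient.
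If $v$ is an input, this means that its partner is not on.
If $v$ is a gate, then $a_v$ holds $\theta_v$ residents, so at least $\theta_v$ children of $v$ are on.
If $z$ were unassigned, the root would be on.
Setting the inputs that are on to true would then satisfy $\Phi$ with no two partners both true, so $\varphi$ would be satisfiable.
\end{proof}

We will place $J$ in larger instances by appending a second choice to the list of $z$, with no other connection.
A settled matching of the larger instance then restricts to a settled matching of $J$.
Indeed, the restriction changes neither which hospitals of $J$ a resident wants nor which residents they hold.

\begin{theorem}\label{thm:overlap}
\RC{(K-1)}{2,\beta,\gamma} is NP-hard.
\end{theorem}
\begin{proof}
Take $\beta-1$ disjoint copies of $J$, with distinguished residents $z_1,\dots,z_{\beta-1}$.
Add a hospital
\[
 h^*[\beta-1]:\ z_1\ \cdots\ z_{\beta-1}
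\]
as their second choice.
Add a standard ring whose hospitals form a region $E$ of cap $1$.
For each ring hospital $h_i$, add a region $\{h_i,h^*\}$ of cap $\beta-1$.
This is a $(2,\beta,\gamma)$-instance.

Suppose that $\varphi$ is satisfiable.
Use the matching of Lemma~\ref{lem:switch}(a) in each copy, assign every $z_j$ to $h^*$, and leave the ring empty.
The result is feasible and envy-free.
The BPs inside the copies remain shielded, and $\{h_i,h^*\}$ shields every BP that involves $h_i$.
So the matching is strongly stable.

Suppose that $\varphi$ is unsatisfiable, and let $M$ be settled.
By Lemma~\ref{lem:switch}(b), $h^*$ is empty.
Thus $\{h_i,h^*\}$ is deficient unless $h_i$ is full, and a full hospital belongs to no BP of $M$.
Lemma~\ref{lem:ring} applies and gives $|M(E)|=c(E)+K$.
Hence there is no $(K-1)$-relaxed matching.
\end{proof}

\section{HRRC with Disjoint Regions}\label{sec:disjoint}

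Theorems~\ref{thm:upper} and~\ref{thm:example} also apply to disjoint regions.
An algorithm with raise $K-1$ must therefore recognize certain instances as having no strongly stable matching.
We give two such algorithms, and then show that nothing more is possible unless $\mathrm{P}=\mathrm{NP}$.

A hospital with capacity $0$ or an empty list is always empty and belongs to no BP.
For the two algorithms and the next lemma, we delete such hospitals, along with any region that becomes empty.
Call $h\in E$ a \emph{leader} of $E$ if $\tp(h)$ prefers no hospital of $E$ to $h$.

\begin{lemma}\label{lem:leader}
Let $M^*$ be a strongly stable matching of an HRRCDR-instance, and let $c(E)=1$.
Suppose that, for every $h\in E$, resident $\tp(h)$ is not assigned to a hospital she prefers to $h$.
Then exactly one hospital of $E$ is nonempty in $M^*$, and it is a leader.
\end{lemma}
\begin{proof}
If $M^*(E)=\emptyset$, then $(\tp(h),h)$ is an unshielded BP for any $h\in E$.
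So $E$ holds exactly one resident $r$, say at $h$.
If $r\ne\tp(h)$, then $\tp(h)$ wants $h$, contrary to envy-freeness.
Thus $r=\tp(h)$.
If she preferred some $h'\in E$ to $h$, then $(r,h')$ would be an unshielded BP.
\end{proof}

\subsection{Polynomial-time Algorithm for Raise $K-1$ When $\alpha=2$}

\begin{theorem}\label{thm:short}
\RD{(K-1)}{2,\beta,\gamma} is solvable in polynomial time.
\end{theorem}

\begin{algorithm}[ht]
\caption{Raise $K-1$ for residents' lists of length at most two.}\label{alg:short}
\begin{algorithmic}[1]
\item[\textbf{Input:}] A $(2,\beta,\gamma)$-HRRCDR-instance.
\item[\textbf{Output:}] A $(K-1)$-relaxed matching or $\bot$.
\STATE If some region of cap $1$ has no leader, return $\bot$.
\STATE $M_0:=\emptyset$.
\FOR{each region $E$ with $c(E)\ge1$ that has a leader}
\STATE Choose a leader $h_E$. If $\tp(h_E)$ wants $h_E$, update $M_0$ by a move of $h_E$.
\ENDFOR
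\RETURN $\Comp(M_0)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
We use Algorithm~\ref{alg:short}, which clearly runs in polynomial time.

First consider a region $E$ with no leader.
For each $h\in E$, the list of $\tp(h)$ consists of another hospital of $E$ followed by $h$.
So the residents $\tp(h)$ are distinct, and each appears on two lists of $E$.
Consequently, at most $(\beta-1)|E|\le K+1$ residents list a hospital of $E$.

Suppose in addition that $c(E)=1$ and that a strongly stable matching exists.
If it assigned some $\tp(h)$ to her first choice $h'\in E$, then $\tp(h')$, who lists only hospitals of $E$, would be unassigned.
This contradicts envy-freeness.
Lemma~\ref{lem:leader} therefore applies and gives a leader, a contradiction.
Hence the output $\bot$ is correct.

Now let the algorithm return $M$.
Each move in the \textbf{for}-loop is made in an empty region of positive cap, so $M$ is obtained from $\emptyset$ by legal moves.
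Since $M$ is settled, it remains to show that $|M(E)|\le c(E)+K-1$ for each region $E$.
If $c(E)=0$, then $E$ is empty.
If $c(E)\ge1$ and $E$ has no leader, then $c(E)\ge2$, and the bound $K+1$ above suffices.

In the remaining case, suppose for contradiction that $|M(E)|=c(E)+K$.
Take $t$ and $h$ from Lemma~\ref{lem:count}.
Once the \textbf{for}-loop has handled $E$, resident $\tp(h_E)$ does not want $h_E$.
So $h_E$ can admit her only in the very first move made in $E$, which is not later than move $t$.
Lemma~\ref{lem:count}(i) then forces $h=h_E$.
By Lemmas~\ref{lem:count}(i) and~\ref{lem:moves}(c), the other hospitals of $E$ are empty just before and just after move $t$.

Let $h'\in E$ make the first move in $E$ after move $t$.
Such a move exists by Lemma~\ref{lem:count}(i), since $|E|=\gamma\ge2$.
At that time $E$ is not deficient, so it holds a resident $s$ who wants $h'$.
She is at $h$, and she was there just after move $t$.
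Thus she prefers $h'$ to $h$, and $s\ne\tp(h)$ because $h$ is a leader.

If move $t$ had admitted $\tp(h)$, then by Lemma~\ref{lem:moves}(c), $h$ would have held nobody else just after it.
So $\beta=2$, and move $t$ admitted the second resident of $h$, namely $s$.
This move was made by $\Comp$, since the \textbf{for}-loop admits only top residents.
Moreover, $s$ was the only resident who wanted $h$, so the pair chosen by $\Comp$ was $(s,h)$.
But at that moment $h'$ was empty, and its only region $E$ was deficient.
Hence $(s,h')$ was also an unshielded BP, and $s$ prefers $h'$ to $h$.
This contradicts the choice of $h$ in Algorithm~\ref{alg:complete}.
\end{proof}

\subsection{Polynomial-time Algorithm for Raise $K-1$ When $\beta\ge\gamma+2$}

With longer residents' lists, a region of cap $1$ without a leader need not be an obstruction, because a top resident may obtain a better hospital elsewhere.
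We therefore start from a matching that every resident likes at least as much as any strongly stable matching.

Let $\RGS(q')$ be the output of the resident-proposing Gale--Shapley algorithm \cite{GS62} with capacities $q'$ and no regional caps.
It has no BP with respect to $q'$, and in particular it is envy-free.
The following property is known \cite{BS99}; we include its short proof.

\begin{lemma}\label{lem:dominate}
If $M'$ is envy-free and $|M'(h)|\le q'(h)$ for all $h$, then every resident is at least as well off in $\RGS(q')$ as in $M'$.
\end{lemma}
\begin{proof}
Otherwise, consider the first time that a resident $r$ is rejected by $h=M'(r)$.
Then $h$ holds $q'(h)$ residents whom it prefers to $r$, and one of them, $r'$, is not in $M'(h)$.
She has been rejected by every hospital she prefers to $h$, but not by her hospital in $M'$, if she has one.
So $r'$ wants $h$ in $M'$, contrary to envy-freeness.
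\end{proof}

\begin{theorem}\label{thm:long}
If $\beta\ge\gamma+2$, then \RD{(K-1)}{\infty,\beta,\gamma} is solvable in polynomial time.
\end{theorem}

\begin{algorithm}[ht]
\caption{Raise $K-1$ for $\beta\ge\gamma+2$.}\label{alg:long}
\begin{algorithmic}[1]
\item[\textbf{Input:}] An $(\infty,\beta,\gamma)$-HRRCDR-instance, with all regions unmarked.
\item[\textbf{Output:}] A $(K-1)$-relaxed matching or $\bot$.
\STATE Let $q'(h):=\min\{q(h),c(E)\}$ if $h$ lies in a region $E$, and $q'(h):=q(h)$ otherwise.
\STATE $M_0:=\RGS(q')$.
\WHILE{an unmarked region $E$ has $c(E)=1$ and $M_0(h)=\{\tp(h)\}$ for all $h\in E$}
\STATE If $E$ has no leader, return $\bot$.
\STATE Mark $E$, and set $q'(h):=0$ for every $h\in E$ that is not a leader.
\STATE $M_0:=\RGS(q')$.
\ENDWHILE
\RETURN $\Comp(M_0)$, computed with the original capacities $q$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
We use Algorithm~\ref{alg:long}.
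Each region is marked at most once, so the running time is polynomial.

Suppose that a strongly stable matching $M^*$ exists.
We claim that $|M^*(h)|\le q'(h)$ for all $h$ throughout the algorithm.
This holds initially by feasibility.
When the loop selects $E$, Lemma~\ref{lem:dominate} shows that no $\tp(h)$ with $h\in E$ does better than $h$ in $M^*$.
By Lemma~\ref{lem:leader}, $E$ has a leader, and its non-leaders are empty in $M^*$.
So the claim is preserved and $\bot$ is never returned.

Now let the algorithm return $M$, and let $q'$ and $M_0$ have their final values.
We first describe a marked region $E$.
Since $q'$ only decreases, Lemma~\ref{lem:dominate} shows that recomputing $M_0$ makes no resident better off.
So for a leader $h$ of $E$, resident $\tp(h)$ does no better than $h$ in $M_0$.
As $q'(h)=1$ and $M_0$ has no BP with respect to $q'$, we get $M_0(h)=\{\tp(h)\}$.
The non-leaders are empty.
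Hence no resident of $M_0(E)$ wants a hospital of $E$.

We must show that $|M(E)|\le c(E)+K-1$ for every region $E$.
If $c(E)=0$, then $E$ is empty.
If $c(E)\ge\gamma+2$, then $|M(E)|\le\beta\gamma=(\gamma+2)+K-1$ suffices.
So assume $1\le c(E)\le\gamma+1\le\beta-1$.

\smallskip\noindent
\textbf{Case 1: $E$ is deficient at some time during $\Comp(M_0)$.}
By Lemma~\ref{lem:count}, we only have to exclude $|M(E)|=c(E)+K$.
Since $\beta\ge3$, equality would mean that every $h\in E$ admits $\tp(h)$.
By Lemma~\ref{lem:moves}(c), every $h\in E$ would then be empty and wanted in $M_0$.
But some $h\in E$ has $q'(h)\ge1$, so $M_0$ would have a BP with respect to $q'$.

\smallskip\noindent
\textbf{Case 2: $E$ is never deficient.}
For $h\in E$, let $n_h$ be $|M_0(h)|$ plus the number of gains for $E$ made by $h$.
Then $|M(E)|\le\sum_{h\in E}n_h$.
If $M_0(h)$ contains the resident in position $\beta$ of the list of $h$, then $h$ never moves, and $n_h\le c(E)\le\beta-1$.
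Otherwise, by Lemma~\ref{lem:moves}(b) and (d), $n_h$ counts distinct residents among the first $\beta-1$ on the list.
Thus $|M(E)|\le(\beta-1)\gamma=K+1$, which suffices if $c(E)\ge2$.

Finally, let $c(E)=1$.
If $E$ is marked, none of its hospitals can make a first legal move, so $|M(E)|\le\gamma\le K$.
If $E$ is unmarked, some $h\in E$ has $M_0(h)\ne\{\tp(h)\}$.
Since $q'(h)=1$, resident $\tp(h)$ has a better hospital than $h$ in $M_0$, and she is not counted in $n_h$.
Therefore $n_h\le\max\{1,\beta-2\}=\beta-2$, and $|M(E)|\le K$.
\end{proof}

\subsection{NP-hardness for Raise $K-2$}

\begin{theorem}\label{thm:disjoint}
If $K\ge2$, that is, if $(\beta,\gamma)\ne(2,2)$, then \RD{(K-2)}{2,\beta,\gamma} is NP-hard.
\end{theorem}
\begin{proof}
Take $J$ and $z$ from Lemma~\ref{lem:switch}.
We add a ring and give $z$ a second choice $h^*$, as follows.
\begin{itemize}
\item If $\beta=2$, then $\gamma\ge3$.
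Add a ring of length $\gamma-1$ with unit capacities, and a new hospital $h^*[1]:z$.
\item If $\beta\ge3$, add a ring of length $\gamma$ with $q_1=\beta-2$ and all other capacities $\beta-1$.
Let $h^*=h_1$, and put $z$ at the top of its list.
\end{itemize}
In both cases the ring has weight $K$.
Let the $\gamma$ new hospitals form a region $E$ of cap $1$.
This is a $(2,\beta,\gamma)$-HRRCDR-instance.

If $\varphi$ is satisfiable, add $(z,h^*)$ to the matching of Lemma~\ref{lem:switch}(a).
The result is feasible, and it is envy-free because $z=\tp(h^*)$.
The ring residents are unassigned, and $E$ shields all their BPs.
So the matching is strongly stable.

If $\varphi$ is unsatisfiable, every settled matching $M$ assigns $z$ inside $J$.
Lemma~\ref{lem:ring} gives $|M(E)|=K>c(E)+K-2$.
\end{proof}

\begin{corollary}\label{cor:unbounded}
Fix $\varepsilon\in(0,1)$.
It is NP-hard to distinguish instances with $n$ residents that have a strongly stable matching from those that have no $\lfloor(1-\varepsilon)n\rfloor$-relaxed matching.
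This holds both for $(2,2,\infty)$-HRRCDR and for $(2,\infty,2)$-HRRCDR.
\end{corollary}
\begin{proof}
Let $J$ have $n_J$ residents.
In the construction above, set one of $\beta,\gamma$ to $2$, and choose the other just large enough that $K\ge(n_J+2)/\varepsilon$.
The instance has polynomial size and $n=n_J+K$ residents.
Moreover, $K-2=n-(n_J+2)\ge(1-\varepsilon)n$.
\end{proof}

In contrast, any stable matching of the underlying HR-instance is $n$-relaxed.

\subsection{NP-hardness for Raise $K-1$ When $\alpha=3$ and $\beta\le\gamma+1$}

The previous reduction loses one unit because $z$ takes up a position on a hospital's list in $E$.
To recover it, we keep the standard ring intact and let one of its residents leave for a better hospital.
The formula must then be enforced by upper bounds on regions, and these are weakened when the caps are raised.
Proposition~\ref{prop:setsat} supplies the gap we need.
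The construction also tolerates lowered caps.

\begin{theorem}\label{thm:window}
Let $k^-,k^+\ge0$ be integers with $k^-+k^+<K$ and $k^+<\beta(\gamma-1)$.
It is NP-hard to distinguish $(3,\beta,\gamma)$-HRRCDR-instances that have a strongly stable matching from those that have none for any caps $c'$ with
\[
 c(E)-k^-\le c'(E)\le c(E)+k^+\qquad\text{for all }E\in\E .
\]
In particular, \RD{(K-1)}{3,\beta,\gamma} is NP-hard if $\beta\le\gamma+1$.
\end{theorem}
\begin{proof}
The last statement is the case $k^-=0$ and $k^+=K-1$, because $K-1<\beta(\gamma-1)$ is equivalent to $\beta\le\gamma+1$.

We reduce from the problem in Proposition~\ref{prop:setsat}.
Put $D=\gamma+1$.
Let $w=1$ if $\beta=2$, and $w=\beta$ if $\beta\ge3$.
Since $K=\gamma-1$ when $\beta=2$, in both cases we have
\begin{equation}\label{eq:gap}
 w+k^+<w\gamma .
\end{equation}

\noindent\textbf{Value gadgets.}
Consider a variable $x$ and a value $i\in\{1,\dots,D\}$, and suppose that the literal ``$x\ne i$'' has $m\ge0$ occurrences.
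The \emph{$(x,i)$-gadget} has its own residents $d_1,\dots,d_{2m+1}$ and hospitals $e_1,\dots,e_{2m+1}$, with lists
\[
 d_j:\ e_j\ \ e_{j+1}\quad(1\le j\le 2m)
 \qquad\qquad
 e_j[1]:\ d_{j-1}\ \ d_j\quad(1\le j\le 2m+1),
\]
where $d_0$ is omitted.
We write $u_{x,i}$ for $d_{2m+1}$ and $e_{x,i}$ for $e_{2m+1}$.
The list of $u_{x,i}$ is given below.

The $p$th occurrence $o$ of the literal has a \emph{literal hospital} $y_o$ of capacity $w$.
If $\beta=2$, it is $y_o=e_{2p}$.
If $\beta\ge3$, we create new agents
\[
 s_o:\ y_o\ \ e_{2p}
 \qquad\qquad
 y_o[\beta]:\ F_o\ \ s_o,
\]
where $F_o$ consists of $\beta-1$ residents who list only $y_o$, and we put $s_o$ at the top of the list of $e_{2p}$.

\smallskip\noindent\textbf{Variable gadgets.}
For each variable $x$, create hospitals $f_{x,1},\dots,f_{x,D}$, with lists
\[
 u_{x,i}:\ e_{x,i}\ \ f_{x,i-1}\ \ f_{x,i}
 \qquad\qquad
 f_{x,i}[1]:\ u_{x,i}\ \ u_{x,i+1}
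 \qquad\qquad(1\le i\le D),
\]
where $f_{x,0}$ is omitted.
Also create a standard ring whose hospitals form a region $E_x$ of cap $k^-+1$.
Its resident $r_1$ serves as $u_{x,D+1}$, and we put $f_{x,D}$ at the top of her list.

\smallskip\noindent\textbf{Clause regions.}
For each clause, the literal hospitals of its $\gamma$ occurrences form a region of cap $w$.

\smallskip
This gives a $(3,\beta,\gamma)$-HRRCDR-instance $I$ in polynomial time.
Informally, the ring of $x$ must lose $r_1$.
This forces some $(x,i)$-gadget to fill all its literal hospitals, which places $w$ residents in a clause region for each literal falsified by $x=i$.

First suppose that an assignment $\sigma$ falsifies at most one literal in each clause.
Let $I^-$ be obtained from $I$ by deleting the regions $E_x$ and all ring agents except the residents $u_{x,D+1}$.
Define a matching $M_0$ of $I^-$ as follows, for each variable $x$.
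\begin{itemize}
\item Assign every resident of the $(x,\sigma(x))$-gadget to her first choice.
\item Assign $u_{x,i+1}$ to $f_{x,i}$ for $\sigma(x)\le i\le D$.
\end{itemize}
Whenever a hospital holds a resident in $M_0$, everyone above her on its list is assigned to it or to a better hospital.
So $M_0$ is envy-free.
It is feasible because each clause region has at most one nonempty hospital.

No resident of $I^-$ lists two hospitals of the same region.
(For $\beta=2$, this is because only the even-numbered $e_j$ lie in regions.)
Hence a hospital in a region can move legally only when that region is deficient.
Therefore $\Comp(M_0)$ is feasible, and so it is strongly stable in $I^-$.
It keeps each $u_{x,D+1}$ at $f_{x,D}$.

To extend this matching to $I$, order the other $K$ residents of each ring as
\[
 F_2,\ r_2,\ \dots,\ F_\gamma,\ r_\gamma,\ F_1,
\]
and assign the first $k^-+1\le K$ of them to their first choices.
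This respects all capacities and meets the cap of $E_x$ exactly.
A resident whom a ring hospital ranks above one of its members is either $r_1$ or earlier in this order, so she has her first choice.
Thus the matching is envy-free.
Every BP in a ring involves an unassigned resident and is shielded by $E_x$.
So $I$ has a strongly stable matching.

Conversely, suppose that $M$ is strongly stable for caps $c'$ in the stated range.
For each variable $x$ we have
\[
 1\le c'(E_x)\le k^-+1+k^+\le K .
\]
If $u_{x,D+1}$ were not at $f_{x,D}$, then Lemma~\ref{lem:ring}, applied with the caps $c'$, would give $|M(E_x)|=K+1$.
So she is at $f_{x,D}$.
Whenever $u_{x,i+1}$ is at $f_{x,i}$, envy-freeness puts $u_{x,i}$ at $e_{x,i}$ or at $f_{x,i-1}$.
Since $f_{x,0}$ does not exist, some $u_{x,i}$ is at $e_{x,i}$.
Choose such an $i$ and set $\sigma(x)=i$.

In the $(x,\sigma(x))$-gadget, $d_{2m+1}$ is at $e_{2m+1}$.
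Whenever $d_j$ is at $e_j$, envy-freeness puts every resident above her on the list of $e_j$ at her own first choice.
By downward induction, every $d_j$ is at $e_j$.
If $\beta\ge3$, every $s_o$ is also at $y_o$, and then so is all of $F_o$.
In both cases each literal hospital of this gadget holds $w$ residents.

If $\sigma$ falsified all $\gamma$ literals of some clause, the region of that clause would hold $w\gamma$ residents.
By \eqref{eq:gap}, this exceeds its cap under $c'$.
Hence $\sigma$ satisfies the formula.
\end{proof}

\subsection{Lowering the Caps}

A policy maker who cannot exceed the caps may instead lower them, or may allow changes in both directions.
Consider the task of finding new caps together with a matching that is strongly stable for them, where $\bot$ is again allowed only if the original instance has no strongly stable matching.

\begin{corollary}\label{cor:lower}
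Let $3\le\alpha\le\infty$.
The following hold for both $(\alpha,\beta,\gamma)$-HRRC and $(\alpha,\beta,\gamma)$-HRRCDR.
\begin{enumerate}
\item[(a)] If each cap may be lowered by at most $k$ and may not be raised, the task is solvable in polynomial time for $k\ge K$ and is NP-hard for $k<K$.
\item[(b)] If each cap may be raised or lowered by at most $k$, the task is solvable in polynomial time for $k\ge\lceil K/2\rceil$ and is NP-hard for $k<\lceil K/2\rceil$.
\end{enumerate}
In the tractable cases, suitable caps exist for every instance.
\end{corollary}
\begin{proof}
Let $(k^-,k^+)=(k,0)$ in (a), and $(k^-,k^+)=(k,k)$ in (b).
The claimed tractable cases are exactly those with $k^-+k^+\ge K$.
In these cases, apply Theorem~\ref{thm:upper} with the caps $c_0(E)=\max\{0,c(E)-k^-\}$.
The resulting matching $M$ is strongly stable for $c'(E)=\max\{c_0(E),|M(E)|\}$, and $c'(E)\ge c(E)-k^-$.
If $c_0(E)=0$, then $c'(E)=0$.
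Otherwise $c'(E)\le c(E)-k^-+K\le c(E)+k^+$.

If $k^-+k^+<K$, then in both (a) and (b) we have $k^+<K/2<\beta\gamma/2\le\beta(\gamma-1)$.
So Theorem~\ref{thm:window} applies.
\end{proof}

\end{document}
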